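# How Far from Submodular Is Induced Cardinality? The Exact Ratio for Bounded Diagonal, and the Worst Case of Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The induced cardinality of a determinantal point process is monotone and fractionally subadditive, but not submodular. For every $s>0$, we determine its exact worst-case submodularity ratio over kernels whose diagonal entries are at most $s$. The ratio is $0.958\ldots$ at $s=1$ and is asymptotic to $4/\sqrt s$, whereas the previous lower bound was $1/(1+s)$. We then find the asymptotic worst-case approximation ratio of the greedy algorithm under a cardinality budget. It is $(4+o(1))/\sqrt s$ when the diagonal is at most $s$, and $\lambda^{-1/3+o(1)}$ when the spectral norm is at most $\lambda$. For arbitrary kernels and budget $k$, it is $(\log_4(k\ln k)+O(1))/k$.

## 1 Introduction

Let $L\in\mathbb R^{n\times n}$ be positive semidefinite. The induced cardinality of $S\subseteq[n]$ is
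$$f(S)=\operatorname{Tr}\big(I-(I+L_S)^{-1}\big),$$
the expected size of a sample from the determinantal point process with kernel $L_S$. Gillenwater et al. [2018] introduced the problem of maximizing $f$ over sets of size $k$. They proved that $f$ is monotone and fractionally subadditive, and that the problem is NP-hard even for kernels with unit diagonal. Their approximation bound concerns a submodular surrogate, and their evidence for running greedy on $f$ itself is experimental.

Subadditivity says that a set is worth at most the sum of its items. To analyze greedy, one needs this to remain nearly true after some items have been chosen. We ask exactly how much of it remains, and what the loss costs greedy.

Write $f(T\mid S)=f(S\cup T)-f(S)$, and define
$$
\Gamma(s)=\begin{cases}1+\dfrac{3-2\sqrt2}{4}\,s, & 0<s\le 2+2\sqrt2,\\[2mm] \dfrac{(1+\sqrt{1+s})^2}{4\sqrt{1+s}}, & s\ge 2+2\sqrt2.\end{cases}
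$$
Theorem 1 shows that $\Gamma(s)$ is the smallest constant for which
$$f(T\mid S)\le\Gamma(s)\sum_{i\in T}f(i\mid S)\tag{1}$$
holds for all disjoint $S,T$ and all kernels with $\max_i L_{ii}\le s$. In the terminology of Das and Kempe [2011], the worst-case submodularity ratio is $1/\Gamma(s)$.

Greedy starts from $S_0=\emptyset$ and forms $S_{t+1}$ by adding an item $i\notin S_t$ of largest gain $f(i\mid S_t)$. Let $G=f(S_k)$ and $\mathrm{OPT}=\max_{|S|\le k}f(S)$, where $L\ne0$. The *greedy ratio* of a class of instances is the infimum of $G/\mathrm{OPT}$ over the class and over all ways of breaking ties. We obtain the following ratios as the relevant parameter tends to infinity.

| Only restriction | Greedy ratio | Result |
|---|---|---|
| diagonal at most $s$ | $(4+o(1))/\sqrt s$ | Theorem 2 |
| spectral norm at most $\lambda$ | $\Omega(\lambda^{-1/3})$ and $O(\lambda^{-1/3}\ln^{2/3}\lambda)$ | Theorem 3 |
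| budget $k$ | $(\log_4(k\ln k)+O(1))/k$ | Theorem 4 |

We do not close the logarithmic gap in the second row, and we do not determine the greedy ratio exactly for fixed $s$.

**Earlier work.** The function $f$ is also the variance reduction in Bayesian A-optimal design with identity prior and unit noise. Bian et al. [2017] and Chamon and Ribeiro [2017] gave greedy guarantees for Bayesian A-optimal design that depend on spectral parameters. The best submodularity ratio bound we know of is due to Harshaw et al. [2019]; see also Thiery and Ward [2022]. That bound allows general priors, which we do not treat, and for $f$ it gives (1) with constant $1+s$. The resulting guarantees for greedy, truncated to three decimals, compare as follows.

| $s$ | 1 | 10 | 100 |
|---|---|---|---|
| previous, $1-e^{-1/(1+s)}$ | 0.393 | 0.086 | 0.009 |
| Corollary 3.3, $1-e^{-1/\Gamma(s)}$ | 0.616 | 0.509 | 0.280 |

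Thus, for unit diagonal, the guarantee is close to the $1-1/e\approx0.632$ of the submodular case, whatever the spectrum. Mussmann [2026] studies the greedy ratio for a different objective, the remaining risk. Our bad instances build on the matrix of Kahan [1966], and Lemma 6.1 adapts the classical growth bound for pivoted Cholesky factorization [Higham, 1990].

## 2 Marginal Gains of Induced Cardinality

Our guarantees all start from one inequality, which splits a joint gain into one term per item. We first record the formulas that it needs.

Write $L$ as the Gram matrix of vectors $v_1,\dots,v_n$, and identify items with their vectors. Put
$$\varphi(x)=\frac{x}{1+x},\qquad B_S=\Big(I+\sum_{i\in S}v_iv_i^\top\Big)^{-1}.$$
Then $0\prec B_S\preceq I$ and $f(S)=\operatorname{Tr}\varphi(L_S)=\operatorname{Tr}(I-B_S)$. In particular $\mathrm{OPT}\le k$, and $L_T\succeq\sigma I$ implies $f(T)\ge|T|\varphi(\sigma)$. When $S$ is fixed, we abbreviate
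$$B=B_S,\qquad p_i=v_i^\top Bv_i,\qquad q_i=v_i^\top B^2v_i\le p_i .$$
The set $T$ is always disjoint from $S$.

**Lemma 2.1.** *If $V$ has columns $(v_i)_{i\in T}$, then*
$$f(T\mid S)=\operatorname{Tr}\big(V^\top B^2V\,(I+V^\top BV)^{-1}\big).$$
*In particular, $f(i\mid S)=q_i/(1+p_i)$.*

*Proof.* The Woodbury identity gives $B-B_{S\cup T}=BV(I+V^\top BV)^{-1}V^\top B$. Take traces. ∎

**Lemma 2.2.** *Let $r$ satisfy $0<r(x)\le\sqrt x$ on $(0,1]$. For any real numbers $c_i$,*
$$f(T\mid S)\le\sum_{i\in T}\Big(c_i^2+\big\|(B-c_i\,r(B))v_i\big\|^2\Big).\tag{2}$$

*Proof.* Let $W=r(B)V$, with columns $w_i$. Set
$$Y=B\,r(B)^{-1},\qquad X=WW^\top,\qquad M=W^\top YW,\qquad H=I+W^\top W.$$
The matrix $Y$ is symmetric, $BV=YW$, and $H\preceq I+V^\top BV$.

We use two standard facts. First, in an eigenbasis of $X$ with eigenvalues $\xi_j$,
$$\operatorname{Tr}(Y^2X\varphi(X))-\operatorname{Tr}(YXY\varphi(X))=\tfrac12\sum_{j,l}Y_{jl}^2(\xi_j-\xi_l)(\varphi(\xi_j)-\varphi(\xi_l))\ge0.\tag{3}$$
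Second, $m^\top H^{-1}m\ge2u^\top m-u^\top Hu$ for all vectors $m,u$. Taking $m=Me_i$ and $u=c_ie_i$, and summing over $i$, gives
$$\operatorname{Tr}(MH^{-1}M)\ge\sum_i(2c_iM_{ii}-c_i^2H_{ii}).\tag{4}$$
Since $WH^{-1}W^\top=\varphi(X)$, we obtain
$$
\begin{aligned}
f(T\mid S)&\le\operatorname{Tr}(W^\top Y^2WH^{-1}) &&\text{(Lemma 2.1)}\\
&=\operatorname{Tr}(Y^2X)-\operatorname{Tr}(Y^2X\varphi(X)) &&(\varphi(x)=x-x\varphi(x))\\
&\le\operatorname{Tr}(Y^2X)-\operatorname{Tr}(MH^{-1}M) &&\text{(by (3))}\\
&\le\sum_i\big(\|Yw_i\|^2-2c_iw_i^\top Yw_i+c_i^2(1+\|w_i\|^2)\big) &&\text{(by (4))}.
\end{aligned}
$$
The $i$th summand equals $c_i^2+\|Yw_i-c_iw_i\|^2$, which is the $i$th term of (2). ∎

**Corollary 2.3.** $f(T\mid S)\le\sum_{i\in T}\varphi(q_i)\le\sum_{i\in T}q_i$.

*Proof.* Take $r(x)=x$ and $c_i=\varphi(q_i)$. ∎

## 3 Submodularity Ratio of Induced Cardinality

The two branches of $\Gamma$ come from two choices of $r$ in Lemma 2.2. In each case we bound a single term of (2), so we drop the index $i$ and write $\delta=q/(1+p)$ for the item's gain. We may assume $v\ne0$.

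**Lemma 3.1.** *For every kernel,*
$$f(T\mid S)\le\sum_{i\in T}\Big(1+\frac{3-2\sqrt2}{4}L_{ii}\Big)f(i\mid S).$$

*Proof.* Take $r(x)=\sqrt x$ and $c=\mu/(1+p)$, where $\mu=v^\top B^{3/2}v$. The term in (2) becomes
$$q-\frac{\mu^2}{1+p}=\delta\Big(1+p-\frac{\mu^2}{q}\Big).$$
For every real $\theta$,
$$p-\frac{\mu^2}q\le p-2\theta\mu+\theta^2q=\|(B^{1/2}-\theta B)v\|^2\le\|v\|^2\max_{0\le z\le1}(z-\theta z^2)^2 .$$
With $\theta=(1+\sqrt2)/2$, the extreme values of $z-\theta z^2$ on $[0,1]$ are $\pm(\sqrt2-1)/2$. Their square is $(3-2\sqrt2)/4$. ∎

**Lemma 3.2.** *Suppose $s\ge2+2\sqrt2$ and $L_{ii}\le s$ for all $i\in T$. Then (1) holds.*

*Proof.* Let $\kappa=\sqrt{1+s}\ge1+\sqrt2$, so that $\Gamma(s)=(1+\kappa)^2/(4\kappa)$. Choose
$$h(x)=\frac{1+\kappa x}{1+\kappa},\qquad r(x)=\min\{\sqrt x,h(x)\},\qquad d=\frac\delta2,\qquad c=\frac{(1+\kappa)d}{1+\kappa d}.$$
We first estimate the term in (2) with $h$ in place of $r$, and then account for the difference.

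The choice of $c$ gives $x-ch(x)=(x-d)/(1+\kappa d)$. Since $q-\delta p=\delta$,
$$\|(B-dI)v\|^2=\delta+d^2\|v\|^2\le2d+d^2(\kappa^2-1).$$
Put $c_*=(\kappa^2-1)/(2\kappa^2)$. Then
$$
\begin{aligned}
c^2+\|(B-c\,h(B))v\|^2&\le\delta\,\frac{1+\kappa(1+\kappa)d}{(1+\kappa d)^2}\\
&=\delta\,\frac{(1+\kappa+\kappa^2c)(1+\kappa-\kappa c)}{(1+\kappa)^2}\\
&=\delta\,\Gamma(s)-\delta\,\frac{\kappa^3(c_*-c)^2}{(1+\kappa)^2}.
\end{aligned}\tag{5}
$$

Now write $z=\sqrt x$. We have $h(x)-z=(1-z)(1-\kappa z)/(1+\kappa)$, so $r$ differs from $h$ only when $z<1/\kappa$. In that range $h(x)\ge z$, and
$$
\begin{aligned}
(x-cz)^2-(x-ch(x))^2&=c\,(h(x)-z)\big(2z^2-c(h(x)+z)\big)\\
&\le\frac{2c}{1+\kappa}\,z(1-z)\,(1-\kappa z)(z-c).
\end{aligned}\tag{6}
$$

- **If $c\ge1/\kappa$:** The right side of (6) is nonpositive, so (5) also holds with $r$ in place of $h$.

- **If $c<1/\kappa$:** We have $2c/(1+\kappa)\le\delta$, $z(1-z)\le1/4$, and $(1-\kappa z)(z-c)\le(1-\kappa c)^2/(4\kappa)$. The assumption on $\kappa$ gives $\kappa c_*\ge1$, and hence $0<1-\kappa c\le(c_*-c)/c_*$. Replacing $h$ by $r$ therefore increases the left side of (5) by at most
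$$\frac{s\,\delta\,(c_*-c)^2}{16\kappa c_*^2}=\delta\,\frac{\kappa^3(c_*-c)^2}{4(\kappa^2-1)}.$$
Because $4(\kappa^2-1)\ge(1+\kappa)^2$ for $\kappa\ge5/3$, the negative term in (5) absorbs this increase.

In both cases the term in (2) is at most $\delta\,\Gamma(s)$. ∎

It remains to show that neither lemma can be improved in its range.

**Theorem 1.** *For every $s>0$, inequality (1) holds for all kernels with diagonal at most $s$ and all disjoint $S,T$. No smaller constant has this property.*

*Proof.* Lemmas 3.1 and 3.2 give the inequality. For sharpness, note that every matrix $0\prec B\preceq I$ equals $B_S$ for some set $S$ of arbitrarily short vectors. We may therefore choose $B$ freely.

- **If $s\ge2+2\sqrt2$:** Let $\kappa=\sqrt{1+s}$ and $\sigma=(\kappa^2-1)/(\kappa^2+1)$. Let $T$ consist of the vectors
$$v_i=\sqrt\sigma\,(\kappa e_0+e_i),\qquad i=1,\dots,N,$$
each of squared norm $s$. Let $B$ have eigenvalue $(\kappa-1)/(\kappa(\kappa+1))$ on $e_0$ and be the identity on $e_0^\perp$. Then
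$$p_i=\kappa-1,\qquad q_i=\frac{2(\kappa-1)}{\kappa+1},\qquad f(i\mid S)=\frac{2(\kappa-1)}{\kappa(\kappa+1)}.$$
Also $L_T\succeq\sigma I$ and $f(S)\le1$, so
$$f(T\mid S)\ge N\varphi(\sigma)-1=N\frac{\kappa^2-1}{2\kappa^2}-1=\Gamma(s)\sum_{i\in T}f(i\mid S)-1.$$
Letting $N\to\infty$ rules out any smaller constant.

- **If $s<2+2\sqrt2$:** Put $\omega=\sqrt2-1$. Choose a rational $\nu\in(0,1/(2+\sqrt2))$, and set $b=(1-(2+\sqrt2)\nu)/\sqrt2$. For $N$ with $\nu N$ an integer, the Schur–Horn theorem gives an $N\times N$ orthogonal projection $E$ whose diagonal entries all equal $\nu$. In $\mathbb R^N\oplus\mathbb R^N$, take
$$B=I\oplus\omega^2I,\qquad v_i=\Big(\sqrt{\tfrac b{1-\nu}}\,(I-E)e_i,\ \ \omega^{-1}\sqrt{\tfrac b\nu}\,Ee_i\Big).$$
Each $v_i$ has squared norm $s'=b(1+\omega^{-2})$ and gain $b(1+\omega^2)/(1+2b)$. The definition of $b$ gives
$$\nu+b=\frac{1+2b}{2+\sqrt2},\qquad 1-\nu+b=\frac{1+2b}{\sqrt2}.$$
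By Lemma 2.1,
$$\frac{f(T\mid S)}N=\frac{b(1-\nu)}{1-\nu+b}+\frac{\omega^2b\nu}{\nu+b}=b(1+\omega^2)-\frac{2b^2}{1+2b}.$$
Using $1+\omega^2=2\sqrt2\,\omega$, we get
$$\frac{f(T\mid S)}{\sum_i f(i\mid S)}=1+\frac{2b\omega^2}{1+\omega^2}=1+\frac{\omega^2s'}4=\Gamma(s').$$
The available values of $s'$ are dense in $(0,2+2\sqrt2)$, so we may let $s'$ increase to $s$. ∎

**Corollary 3.3.** *If the diagonal of $L$ is at most $s$, then $G\ge(1-e^{-1/\Gamma(s)})\,\mathrm{OPT}$.*

*Proof.* We follow Nemhauser et al. [1978] and Das and Kempe [2011]. For an optimal set $O$, monotonicity and (1) give
$$\mathrm{OPT}-f(S_t)\le f(O\setminus S_t\mid S_t)\le k\,\Gamma(s)\big(f(S_{t+1})-f(S_t)\big).$$
Hence $\mathrm{OPT}-G\le(1-1/(k\Gamma(s)))^k\,\mathrm{OPT}$. ∎

## 4 Greedy Ratio for Bounded Diagonal

The first example in Theorem 1 is not by itself a bad instance for greedy, which would prefer the long vectors of $T$ to the short vectors of $S$. We use the columns of Kahan's matrix to lead greedy into a similar position.

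Fix $s>0$, $\rho\in(0,1)$, and orthonormal vectors $e_0,e_1,\dots$. Define
$$R_t=s(1-\rho^2)^t,\qquad y_t=-\rho\sum_{j<t}\sqrt{R_j}\,e_j,\qquad w_t=y_t+\sqrt{R_t}\,e_t .$$
Then $\|y_t\|^2=s-R_t$ and $\|w_t\|^2=s$. The set $C_t=\{w_0,\dots,w_{t-1}\}$ spans $H_t=\operatorname{span}(e_0,\dots,e_{t-1})$. Put
$$P_t=y_t^\top B_{C_t}y_t,\qquad Q_t=\|B_{C_t}y_t\|^2,\qquad g_t=f(w_t\mid C_t).$$

**Lemma 4.1.** *Among vectors whose projection onto $H_t$ is $y_t$, the gain over $C_t$ is a strictly increasing function of the norm. Moreover,*
$$g_t=\frac{Q_t+R_t}{1+P_t+R_t},\qquad P_{t+1}=\frac{P_t+\rho^2R_t+(1+\rho)^2P_tR_t}{1+P_t+R_t},\qquad Q_t\le P_t\sum_{j<t}(1-g_j).\tag{7}$$

*Proof.* The matrix $B_{C_t}$ preserves $H_t$ and is the identity on $H_t^\perp$. A vector $y_t+u$ with $u\perp H_t$ therefore has gain $(Q_t+\|u\|^2)/(1+P_t+\|u\|^2)$. This increases strictly with $\|u\|$ because $Q_t\le P_t$.

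The Sherman–Morrison formula gives
$$P_{t+1}=P_t+\rho^2R_t-\frac{(P_t-\rho R_t)^2}{1+P_t+R_t},$$
which simplifies to the stated recurrence. Finally, the trace of $B_{C_t}$ on $H_t$ is $t-f(C_t)=\sum_{j<t}(1-g_j)$. This bounds its largest eigenvalue on $H_t$, and $y_t\in H_t$. ∎

A *filler of value $\delta$* is an item of squared norm $\delta/(1-\delta)$ that is orthogonal to every other item. Its gain is always $\delta$, and choosing it changes no other gain. Below, $e_1',\dots,e_k'$ are further orthonormal directions.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1/10]$. For all sufficiently large $s$ and all $k\ge5\ln^2s/\varepsilon$, there is a kernel with diagonal at most $s$ and spectral norm at most $2ks$ on which a run of greedy satisfies*
$$\frac G{\mathrm{OPT}}\le\frac4{(1-3\varepsilon)\sqrt s}+\frac{10\ln^2s}{\varepsilon k}.$$

*Proof.* Take $\rho=\varepsilon/(2\ln s)$. Choose $a\in[\sqrt s,\sqrt s+1]$ so that $1-1/a$ differs from every $g_t$. Let $\ell$ be the first index with $g_\ell<1-1/a$, or $\infty$ if there is none.

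We claim that $\ell<\ell_0:=\lceil2\ln s/\rho\rceil$. Suppose otherwise. Since $\ell_0\le a/2$ for large $s$, (7) gives $Q_t\le P_t/2$ for every $t<\ell_0$. Hence
$$\frac1a>1-g_t\ge\frac{1+P_t}{2(1+P_t+R_t)},\qquad\text{so}\qquad\frac{R_t}{1+P_t+R_t}\ge1-\frac2a\ge\frac1{1+\rho}.$$
The recurrence now gives $P_{t+1}\ge(1+\rho)P_t+\rho^2/2$. Thus
$$P_{\ell_0}\ge\tfrac12\rho^2(1+\rho)^{\ell_0-1}=s^{2-o(1)},$$
which contradicts $P_{\ell_0}\le\|y_{\ell_0}\|^2\le s$.

It follows that $\ell\le4\ln^2s/\varepsilon$. Write $y,P,Q,R$ for the values at index $\ell$. Then
$$\|y\|^2\le s\rho^2\ell\le\varepsilon s,\qquad R\ge(1-\varepsilon)s.$$
The inequality $1-g_\ell>1/a$ implies $1+P>R/a$, so $P\ge\sqrt s/2$ for large $s$. By Cauchy–Schwarz, $Q\ge P^2/\|y\|^2$. Therefore
$$\frac Q{1+P}\ge\frac P{\varepsilon s}\cdot\frac P{1+P}>\frac4{\sqrt s}.\tag{8}$$

The instance consists of $w_0,\dots,w_{\ell-1}$, the two vectors $w_*=\sqrt{a-1}\,e_\ell$ and $y$, the $k$ *targets*
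$$u_i=y+\sqrt{R-1}\,e_\ell+e_i',$$
and $k$ fillers of value $\delta=2/((1-3\varepsilon)\sqrt s)$. Every squared norm is at most $s$. There are at most $2k$ non-fillers, so the spectral norm is at most $2ks$. Greedy can run as follows.

- **The first $\ell$ steps:** At $C_t$ with $t<\ell$, every remaining item other than $w_*$ and the fillers has projection $y_t$ onto $H_t$. By Lemma 4.1, none of these has a larger gain than $w_t$. The other gains are $1-1/a$ and $\delta$, both smaller than $g_t$. Greedy takes $w_t$.

- **The next step:** The targets have gain $g_\ell<1-1/a$, and $y$ has less. Greedy takes $w_*$.

- **The step after that:** Put
$$Q'=1+\frac{R-1}{a^2}\le2,\qquad P'=1+\frac{R-1}a\ge(1-2\varepsilon)\sqrt s.$$
The item $y$ has gain $Q/(1+P)$, and each target has gain $(Q+Q')/(1+P+P')$. By (8), $Q'/P'<\delta<Q/(1+P)$. Greedy therefore takes $y$.

- **All remaining steps:** Choosing $y$ divides $By$ by $1+P$. Each target now has gain at most
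$$\frac{Q/(1+P)^2+Q'}{P'}\le\frac{2+1/P}{(1-2\varepsilon)\sqrt s}<\delta.$$
Greedy takes only fillers from here on.

Thus $G\le\ell+2+k\delta\le5\ln^2s/\varepsilon+k\delta$. The Gram matrix of the targets dominates $I$, so $\mathrm{OPT}\ge k/2$. ∎

**Theorem 2.** *As $s\to\infty$, the greedy ratio for kernels with diagonal at most $s$, over all budgets, is $(4+o(1))/\sqrt s$.*

*Proof.* The lower bound is Corollary 3.3, since $\Gamma(s)\sim\sqrt s/4$. Letting $k\to\infty$ in Lemma 4.2 gives the upper bound $4/((1-3\varepsilon)\sqrt s)$ for every fixed $\varepsilon\in(0,1/10]$ and all large $s$. ∎

## 5 Greedy Ratio for Bounded Spectrum

For kernels of spectral norm at most $\lambda$, the worst-case submodularity ratio is $\Theta(\lambda^{-1/2})$ as $\lambda\to\infty$. Theorem 1 gives the lower bound, and its first example with $N=4$ gives the upper bound. Greedy does better than this ratio predicts, because the norm bound limits how many items can have a large component in the directions already covered.

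**Theorem 3.** *If $\|L\|\le\lambda$, then*
$$\frac G{\mathrm{OPT}}\ge\min\Big\{\frac14,\ \frac1{2\lambda^{1/3}}\Big\}.$$
*As $\lambda\to\infty$, the greedy ratio for these kernels, over all budgets, is $O(\lambda^{-1/3}\ln^{2/3}\lambda)$.*

*Proof.* Let $\alpha=G/\mathrm{OPT}$, and suppose $\alpha<1/4$. Let $\delta$ be the smallest gain among the $k$ steps, and let $S$ be the set held just before that step. Then $\delta\le G/k\le\alpha$. Put $T=O\setminus S$ for an optimal set $O$. The greedy rule gives $q_i-\delta p_i\le\delta$ for all $i\in T$.

For $x\in[0,1]$, the quantity $x(2\delta-x)$ is at most $\delta^2$ and is positive only when $x<2\delta<1/2$. Hence
$$x^2=2(x^2-\delta x)+x(2\delta-x)\le2(x^2-\delta x)+2\delta^2(1-x).\tag{9}$$
It follows that
$$
\begin{aligned}
\mathrm{OPT}&\le f(S)+\sum_{i\in T}q_i &&\text{(Corollary 2.3)}\\
&\le G+2k\delta+2\delta^2\sum_{i\in T}v_i^\top(I-B)v_i &&\text{(by (9))}\\
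&\le3G+2\delta^2\lambda\operatorname{Tr}(I-B) &&\big(\textstyle\sum_i v_iv_i^\top\preceq\lambda I\big)\\
&\le3G+2\alpha^2\lambda G &&(f(S)\le G).
\end{aligned}
$$
Thus $1\le3\alpha+2\lambda\alpha^3$, which forces $\alpha^3\ge1/(8\lambda)$.

For the upper bound, choose $s$ with $3s^{3/2}\ln^2s=\lambda$. Apply Lemma 4.2 with $\varepsilon=1/10$ and $k=\lceil\sqrt s\ln^2s\rceil$. The spectral norm is at most $2ks\le\lambda$, and the ratio is $O(s^{-1/2})=O(\lambda^{-1/3}\ln^{2/3}\lambda)$. ∎

## 6 Greedy Ratio for Arbitrary Kernels

With no restriction on the kernel, subadditivity shows that the first greedy item alone earns $\mathrm{OPT}/k$. The remaining steps improve this by a logarithmic factor. The reason is that an item with large $p_i$ keeps a gain close to one for about $\log_4p_i$ steps.

**Lemma 6.1.** *Along any run of greedy, every $i\notin S_t$ satisfies*
$$f(i\mid S_t)\ge1-\frac{4^t}{1+v_i^\top B_{S_t}v_i}.$$

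*Proof.* Give $\mathbb R^n$ the inner product with matrix $I+L$. Let $n_i$ be the component of the $i$th standard basis vector that is orthogonal, in this inner product, to the basis vectors indexed by $S_t$. Put $D_{ij}=n_i^\top(I+L)n_j$. The Schur complement and block inverse formulas give
$$D_{ii}=1+v_i^\top B_{S_t}v_i,\qquad f(i\mid S_t)=1-\frac{\|n_i\|^2}{D_{ii}},$$
where $\|\cdot\|$ is the Euclidean norm.

When greedy adds $j$, the vector $n_i$ becomes $n_i-(D_{ij}/D_{jj})n_j$. Cauchy–Schwarz and the greedy rule imply
$$\frac{D_{ij}^2}{D_{jj}^2}\|n_j\|^2\le D_{ii}\frac{\|n_j\|^2}{D_{jj}}\le\|n_i\|^2.$$
So $\|n_i\|$ starts at one and at most doubles in each step. ∎

**Theorem 4.** *As $k\to\infty$, the greedy ratio for budget $k$, over all kernels, is*
$$\frac{\log_4(k\ln k)+O(1)}k.$$

*Proof.* Write $G_0=\log_4(k\ln k)$, and assume $k$ is large.

**Lower bound.** We may assume $G<k/4$. Let $\delta<1/4$ be the smallest greedy gain, attained at $S_\tau$. Put $T=O\setminus S_\tau$ for an optimal set $O$; if $T$ is empty, greedy is optimal. Otherwise let
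$$K=\max_{i\in T}\big(1+v_i^\top B_{S_\tau}v_i\big),\qquad j=\lfloor\log_4K\rfloor.$$
Every $i\in T$ has $q_i\le\delta K$ at $S_\tau$. Corollary 2.3 therefore gives
$$\mathrm{OPT}-G\le k\,\varphi(\delta K).\tag{10}$$

Apply Lemma 6.1 to the item attaining $K$. Since $B_{S_t}\succeq B_{S_\tau}$ for $t\le\tau$, the greedy gain at each such $S_t$ is at least $1-4^{t-j}$. This forces $\tau\ge j$, because $\delta<1/4$. The first $j$ gains are each at least $3/4$, so $j<k/3$. All other gains are at least $\delta$, and h�ence
$$G\ge j-\tfrac13+\tfrac23k\delta.$$
We have $k\delta\le G$, and $x\,4^{-2x/3}\le2/5$ for all $x\ge0$. Also $\min\{G,2/5\}\le1-4^{-G}$ by concavity. Together these give
$$k\delta K\le k\delta\,4^{j+1}\le4^{4/3}\,4^G\min\{G,\tfrac25\}\le7(4^G-1).$$
Substituting into (10),
$$\frac G{\mathrm{OPT}}\ge\frac{\psi(G)}{k+\psi(G)},\qquad\text{where}\quad\psi(G)=G+\frac{kG}{7(4^G-1)}.$$
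Since $G_0^2=o(k)$, it suffices to show that $\psi(G)\ge G_0-O(1)$. This is immediate when $G\ge G_0$, which leaves two cases.

- **If $G_0/2\le G\le G_0$:** Write $G=G_0-u$. Then
$$\psi(G)\ge G_0-u+\frac{4^uG_0}{14\ln k}\ge G_0-u+\frac{4^u}{20}\ge G_0-O(1).$$

- **If $G<G_0/2$:** The function $G/(4^G-1)$ is decreasing, so comparison with $G_0/2$ gives $\psi(G)\ge\sqrt{k\ln k}/20\ge G_0$.

**Upper bound.** Put $\sigma=\ln k$ and $\ell=\lceil G_0\rceil$. Use the vectors of Section 4 with $s=\sigma(1-\rho^2)^{-\ell}$, and let $\rho\to1$. Then $R_\ell=\sigma$, while $R_t\to\infty$ for each $t<\ell$. Induction in (7) gives
$$P_t\to\frac{4^t-1}3\quad(t\le\ell),\qquad g_t\to1\quad(t<\ell),\qquad Q_\ell\to0.$$
The limit of $g_\ell$ is therefore smaller than $3\sigma/4^\ell\le3/k$. Fix $\rho$ so close to one that $g_\ell<3/k<g_t$ for all $t<\ell$.

The instance consists of $w_0,\dots,w_{\ell-1}$, the $k$ targets $y_\ell+\sqrt\sigma\,e_i'$, and $k$ fillers of value $3/k$. By Lemma 4.1, greedy can take $w_0,\dots,w_{\ell-1}$ and then only fillers. Thus $G\le\ell+3$, while the targets give $\mathrm{OPT}\ge k\varphi(\sigma)$. Consequently
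$$\frac G{\mathrm{OPT}}\le\frac{(\ell+3)(1+1/\ln k)}k=\frac{G_0+O(1)}k.\qquad∎$$

**Corollary 6.2.** *Theorems 2, 3 and 4 remain true for every fixed rule of breaking ties.*

*Proof.* The lower bounds hold for every run. In the two bad instances, choose small numbers $0<\eta_0<\dots<\eta_\ell$. Reduce the squared $e_t$-coordinate of $w_t$ by $\eta_t$, and the squared $e_i'$-coordinate of each target by $\eta_\ell$.

The relevant projections onto $H_t$ are unchanged, and $w_t$ is now the unique longest remaining vector with projection $y_t$. By the argument of Lemma 4.1, it has the strictly largest gain among these vectors. All other comparisons, apart from ties between interchangeable fillers, were strict and persist for small $\eta_\ell$. Now let $\eta_\ell\to0$. ∎
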